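# Safe and Monotonic Local Policy Optimization for Multi-agent Reinforcement Learning: Exact Guarantees and a Sharp Growth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Can networked agents update their policies from local information so that no constraint is ever violated and the team return never falls? Zhang et al. (NeurIPS 2024) proposed a sequential scheme for this purpose. Their guarantee assumes weak coupling and spatially decaying policies, gives no convergence rate and, as we show, can fail when one agent affects another's cost. We construct a simultaneous local update that is exactly safe and exactly monotonic, and whose gain matches that of a centralized trust region program up to any prescribed error. From a strictly feasible start, the iterates approach joint first-order stationarity with no truncation error floor and with constants independent of the number of agents. On networks of subexponential growth the rate is $O(T^{-1/2})$, for every coupling strength and all $\kappa$-hop policies. The growth condition is sharp: a hereditary class of bounded-degree graphs admits local safe improvement for all model parameters if and only if its growth is subexponential. For weakly coupled agents on graphs of maximum degree $\Delta$, the exact threshold is $(\Delta-1)e^{-\beta}<1$, where $\beta$ is the spatial decay rate.

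## 1 Introduction

A team that learns while it operates, such as a vehicle fleet or a power grid, executes its intermediate policies. Each of these policies should respect every safety budget and perform at least as well as its predecessor. In a large network, the agents must secure both properties without a coordinator.

Two approaches to safe multi-agent reinforcement learning (MARL) bear on this problem. Distributed primal-dual methods [3, 4, 5] come with stationarity guarantees, but their intermediate policies may be unsafe and their returns may oscillate. Trust region methods [2, 6] aim at guarantees for every iterate, but use global information and update the agents one at a time.

Zhang et al. [1] combined trust regions with spatial correlation decay. Their Theorem 3.7 asserts safety and monotonic improvement for sequential updates of $\kappa$-hop policies. Three difficulties remain. A sweep has $n$ consecutive stages. The truncation error enters as an additive constant, which does not vanish with the step. Finally, the cost bound omits the first-order effect of other agents, so the prescribed update can violate a constraint (Appendix B.2). We keep the goal of that theorem and prove a stronger statement by a different method. Our contributions are as follows.

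- We prove a trust region bound that separates over agents when all of them move at once (Proposition 3.2). On networks of subexponential growth it needs neither weak coupling nor a decay assumption on the policies.

- We give a simultaneous local update that is exactly safe, exactly monotonic and nearly as good as the centralized step (Theorem 3.5). It converges at a rate independent of $n$ (Corollary 3.6) and can be run on $O(\log n)$ episodes per update (Corollary 3.7). The main obstacle is that a local solver has a total error of order $\varepsilon n$, which can exceed the whole gain. We design the solver so that the gain always pays for the error.

- We determine when such an update exists (Theorem 4.3), and show that a strictly feasible start is necessary (Proposition 4.4).

## 2 Preliminaries

### 2.1 Constrained Markov game

The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of a connected graph with distance $d$. Write $\mathcal N^i_\ell$ for the ball of radius $\ell$ around $i$. Agent $i$ has finite state and action spaces, and $z^i=(s^i,a^i)$. The initial distribution is arbitrary and $\gamma\in(0,1)$. The dynamics factorize as $P(\mathbf s'\mid\mathbf z)=\prod_kP^k(s'^k\mid\mathbf z)$, with influence coefficients

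$$W^{kj}=\sup_{z^j,z'^j,\mathbf z^{-j}}\big\|P^k(\cdot\mid z^j,\mathbf z^{-j})-P^k(\cdot\mid z'^j,\mathbf z^{-j})\big\|_1. \tag{1}$$

Agent $k$ owns a reward $r^k$ and at most $m$ costs, where $m\ge1$. We call these functions *signals*. Each maps $z^k$ into $[0,1]$. For a signal $u$ owned by $k$, set

$$J_u(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tu(z^k_t),\qquad J(\pi)=\frac1n\sum_kJ_{r^k}(\pi). \tag{2}$$

Each cost $u$ has a threshold $c_u\in[0,1]$. A policy has *margin* $\mu\in[0,1]$ if $J_u(\pi)\le c_u-\mu$ for every cost. It is *safe* if it has margin $0$.

Agent $i$ chooses a $\kappa$-hop policy $\pi^i(\cdot\mid s_{\mathcal N^i_\kappa})$ from a closed convex set $\Pi^i$, which may contain all such policies. Given $\pi$, the possible steps form the set $X=\prod_iX^i$, where $X^i=\Pi^i-\pi^i$. We use the norms

$$\|x^i\|=\max_o\tfrac12\sum_a|x^i(a\mid o)|,\qquad\|x\|=\max_i\|x^i\|\le1.$$

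Let $\nabla J[x]$ and $\nabla J_u[x]$ denote directional derivatives at $\pi$. We measure the stationarity of a safe policy by the residual of Topkis and Veinott [14],

$$\chi(\pi)=\max_{x\in X}\ \min\Big\{\nabla J[x],\ \min_{\text{costs }u}\big(c_u-J_u(\pi)-\nabla J_u[x]\big)\Big\}\ge0. \tag{3}$$

The maximum allows all agents to deviate together. The residual vanishes exactly at Fritz John points, and it bounds the KKT residual under a constraint qualification (Appendix B.1).

### 2.2 Spatial correlation decay

**Assumption 2.1** (Decay of the dynamics). There are $\beta,\zeta\in(0,\infty)$ such that $\sum_je^{\beta d(k,j)}W^{kj}\le\zeta$ for all $k$.

This is Assumption 2.1 of [1] without the restriction $\zeta<2/\gamma$. We do not use their assumption on policies.

Let $V$ be a function with $|\mathcal N^i_\ell|\le V(\ell)$ for all $i$ and $\ell$, and let $b=\limsup_\ell V(\ell)^{1/\ell}$ be its growth rate. Put

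$$\Lambda=\max\{1,\tfrac12\zeta V(\kappa)e^{\beta\kappa}\},\qquad
\beta_*=\begin{cases}\beta,&\gamma\Lambda\le1,\\ \beta\log(1/\gamma)/\log\Lambda,&\gamma\Lambda>1.\end{cases}$$

**Assumption 2.2** (Growth of the network). $\log b<\beta_*$.

If the growth is subexponential ($b=1$), as on chains and lattices, this holds for all $\gamma,\beta,\zeta,\kappa$. Its role is to make the constants independent of $n$, since every finite graph satisfies it with $V\equiv n$.

Fix $q$ with $\log b<q\beta<\beta_*$, so that $0<q<1$ and $\gamma\Lambda^q<1$. Fix $p\in(1,2]$ with $\omega:=q\beta/p>\log b$, and let $p'=p/(p-1)$. When $b=1$ we take $p=p'=2$. Define

$$Z=\sum_{\ell\ge0}V(\ell)e^{-\omega\ell},\qquad\nu=\frac{4Z}{(1-\gamma\Lambda^q)^3},\qquad w_{ki}=\nu e^{-\omega d(k,i)},\qquad K=\nu Z\ge4. \tag{4}$$

Every row sum and column sum of $(w_{ki})$ is at most $K$. Unless stated otherwise, implied constants depend only on $\gamma,\beta,\zeta,\kappa,m,V,p,q$.

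## 3 Simultaneous constrained policy optimization

We first bound the effect of a joint step by a sum of single-agent terms. We then solve the resulting program locally and derive the main theorem. The algorithm is stated last.

### 3.1 Truncated surrogate functions

**Definition 3.1.** Let $\rho_\pi$ be the normalized discounted state distribution. For a signal $u$ owned by $k$, let $Q^i_u(\mathbf s,a)=\mathbb E_\pi[\sum_t\gamma^tu(z^k_t)\mid\mathbf s_0=\mathbf s,\,a^i_0=a]$. The surrogate of agent $i$ for $u$ is

$$L^i_u(x^i)=\mathbb E_{\mathbf s\sim\rho_\pi}\sum_ax^i(a\mid s_{\mathcal N^i_\kappa})\,Q^i_u(\mathbf s,a).$$

The rows of $x^i$ sum to zero, so $Q^i_u$ may be replaced by the advantage. The linear form $L^i_u$ is a table indexed only by agent $i$'s observation and action.

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, for every signal $u$ owned by $k$ and every $x\in X$,*

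$$|L^i_u(x^i)|\le w_{ki}\|x^i\|,\qquad\Big|J_u(\pi+x)-J_u(\pi)-\sum_iL^i_u(x^i)\Big|\le\sum_iw_{ki}\|x^i\|^p. \tag{5}$$

*In particular, $\nabla J_u[x]=\sum_iL^i_u(x^i)$.*

The proof is in Appendix C.1. We now truncate these sums and allow for estimation error. Let $\pi$ have margin $\mu>0$, let $0<\varepsilon\le\mu$, and put $\delta=\varepsilon/8$. Let $R$ be the least positive integer with

$$\nu\sum_{\ell>R}V(\ell)e^{-\omega\ell}\le\delta. \tag{6}$$

Then $R=O(\log(2/\varepsilon))$. For $\tau\in[0,1]$, we call numbers $\hat J_u$ and linear forms $\hat L^i_u$ *$\tau$-accurate* if, for every signal $u$ with owner $k$,

$$|\hat J_u-J_u(\pi)|\le\tau,\qquad|\hat L^i_u(x^i)-L^i_u(x^i)|\le\frac{\tau\|x^i\|}{V(R)}\quad(i\in\mathcal N^k_R,\ x^i\in X^i).$$

Exact information, as assumed in [1], is the case $\tau=0$. For each agent $i$, and each cost $u$ with owner $k$, define

$$\begin{aligned}
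f_i(x^i)&=\sum_{j\in\mathcal N^i_R}\hat L^i_{r^j}(x^i)-K\|x^i\|^p-(\tau+\delta)\|x^i\|,& f(x)&=\sum_if_i(x^i),\\
h^i_u(x^i)&=\hat L^i_u(x^i)+w_{ki}\|x^i\|^p+\frac{\tau\|x^i\|}{V(R)},& h_u(x)&=\sum_{i\in\mathcal N^k_R}h^i_u(x^i).
\end{aligned} \tag{7}$$

The budget of cost $u$ is $\sigma_u=(c_u-\mu-\hat J_u-\tau)_++\delta$.

**Corollary 3.3.** *With $\tau$-accurate estimates, for all $x\in X$ and every cost $u$ with owner $k$,*

$$J(\pi+x)-J(\pi)\ \ge\ \frac{f(x)}n\ \ge\ \nabla J[x]-\frac Kn\sum_i\|x^i\|^p-2\tau\|x\|-2\delta, \tag{8}$$

$$J_u(\pi+x)-J_u(\pi)-2\delta\ \le\ h_u(x)\ \le\ \nabla J_u[x]+\sum_iw_{ki}\|x^i\|^p+2\tau\|x\|+\delta, \tag{9}$$

$$(c_u-J_u(\pi)-\mu-2\tau)_+\ \le\ \sigma_u-\delta\ \le\ c_u-J_u(\pi)-\mu. \tag{10}$$

The proof is in Appendix C.2. The first inequality in (8) has no additive error, so $f(x)\ge0$ implies monotonic improvement.

### 3.2 Safe and monotonic policy improvement

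The agents face the convex program

$$f^*=\max\{f(x):x\in X,\ h_u(x)\le\sigma_u\text{ for every cost }u\}, \tag{11}$$

in which $x=0$ is feasible. No agent can evaluate $f$, so the team cannot test a proposed step and reject it. The next result makes such a test unnecessary.

**Proposition 3.4.** *With $\tau$-accurate estimates, Algorithm 1 returns $x\in X$ such that*

$$f(x)\ge\max\{0,\ f^*-2\delta n\},\qquad h_u(x)\le\sigma_u+2\delta\quad\text{for every cost }u.$$

The proof is in Appendix C.3. As a benchmark, let $G_\mu(\pi)$ be the gain that a coordinator with exact, untruncated information can certify from (5) while keeping margin $\mu$:

$$\begin{aligned}
G_\mu(\pi)=\max_{x\in X}\ &\nabla J[x]-\frac Kn\sum_i\|x^i\|^p\\
\text{s.t. }\ &J_u(\pi)+\nabla J_u[x]+\sum_iw_{ki}\|x^i\|^p\le c_u-\mu\quad\text{for every cost $u$, with owner $k$}.
\end{aligned} \tag{12}$$

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold, let $\pi$ have margin $\mu$, and let $0<\varepsilon\le\mu$. Given $\tau$-accurate estimates, the policy $\bar\pi$ produced by Algorithm 1 has the following properties.*

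1. *(Safety.) $\bar\pi$ has margin $\mu-\varepsilon\ge0$.*
2. *(Monotonicity.) $J(\bar\pi)\ge J(\pi)$.*
3. *(Centralized benchmark.) If $\tau=0$, then $J(\bar\pi)-J(\pi)\ge G_\mu(\pi)-\varepsilon$.*
4. *(Progress.) $J(\bar\pi)-J(\pi)\ge K\Big(\dfrac{(\chi(\pi)-\mu-4\tau)_+}{2K}\Big)^{p'}-\varepsilon$.*
5. *(Locality.) All agents update simultaneously, after $\tilde O(\varepsilon^{-3})$ rounds of communication between graph neighbors. If $V$ is polynomial, $\tilde O(\varepsilon^{-2})$ rounds suffice. Neither bound depends on $n$.*

The proof is in Appendix C.4. Spending the initial margin gradually gives convergence.

**Corollary 3.6.** *Let $\pi_0$ have margin $\mu_0>0$. Apply the update repeatedly with $\tau=0$, $\mu_t=\mu_0/(t+1)$ and $\varepsilon_t=\mu_t-\mu_{t+1}$. Then every $\pi_t$ is safe, $J(\pi_t)$ is nondecreasing, $\chi(\pi_t)\to0$, and*

$$\min_{t<T}\chi(\pi_t)=O(T^{-1/p'}).$$

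*Every limit point is a Fritz John point. When $b=1$ the rate is $O(T^{-1/2})$.*

The proof is in Appendix C.5. The observation radius $\kappa$ stays fixed, and no term of order $e^{-\beta\kappa}$ remains. The range over which rewards and costs are shared grows like $\log t$.

### 3.3 Algorithm

Set

$$B=3K,\quad\underline\lambda=\frac\delta{2mB},\quad\eta=\frac\delta{2B^2},\quad R'=\Big\lceil\frac{BR}\delta\Big\rceil,\quad S=\Big\lceil\frac{8B^2}{\delta^2}\log\frac{4mB^2V(R')}{\delta^2}\Big\rceil. \tag{13}$$

**Algorithm 1** (One policy update).

1. The owner of each cost $u$ sets the price $\lambda_{u,1}=\underline\lambda$.
2. For $j=1,\dots,S$, every agent $i$ computes, with a fixed rule for ties,
$$y^i_j\in\arg\max_{y\in X^i}\Big\{f_i(y)-\delta\|y\|-\sum_u\lambda_{u,j}h^i_u(y)\Big\},$$
where the sum is over costs owned in $\mathcal N^i_R$. It sends each scalar $h^i_u(y^i_j)$ to the owner of $u$, who announces
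$$\lambda_{u,j+1}=\max\big\{\underline\lambda,\ \lambda_{u,j}\big(1+\eta(h_u(y_j)-\sigma_u)\big)\big\}.$$
3. Let $\bar y=S^{-1}\sum_jy_j$. Let $\mathcal B$ be the set of agents who own a cost with $h_u(\bar y)>\sigma_u+\delta$.
4. Agent $i$ sets $\theta_i=\min\{1,d(i,\mathcal B)/R'\}$, with $\theta_i=1$ if $\mathcal B=\emptyset$. It adopts $\bar\pi^i=\pi^i+x^i$, where $x^i=\theta_i\bar y^i$.

The proposals $y_j$ are never executed. The fee $\delta\|y\|$ covers the distortion caused by the price floor. A constraint that is still violated in Step 3 has an exponentially large price. That price certifies enough surplus reward to pay for shrinking the nearby steps in Step 4.

The algorithm needs no model of the dynamics.

**Corollary 3.7.** *Suppose also that every policy in each $\Pi^i$ gives every action probability at least $\alpha>0$, and that all local spaces have size at most $M$. Let $\pi_0$ have margin $\mu_0>0$, and let $g,\vartheta\in(0,1)$. There is a schedule of $T=O(g^{-p'})$ updates, each using*

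$$O\big(V(R)^2g^{-2}\log(2nT/\vartheta)\big),\qquad R=O\big(\log(2/(g\mu_0))\big),$$

*episodes of the current policy, with the following guarantee. With probability at least $1-\vartheta$, every executed policy is safe, $J(\pi_t)$ is nondecreasing, and $T^{-1}\sum_{t<T}\chi(\pi_t)\le g$. For polynomial $V$ the total is $\tilde O(g^{-4}\log(2n/\vartheta))$ episodes. The constants here also depend on $\alpha$ and $M$.*

The proof is in Appendix C.6.

## 4 Lower bounds

This section asks two questions. Is the growth condition needed? Is the initial margin needed?

### 4.1 Setup

**Definition 4.1.** An *$\ell$-local rule* is a deterministic update in which $\bar\pi^i$ depends only on:

- the graph and the model parameters;
- the spaces, kernels, signals, thresholds, policy sets and current policies of the agents in $\mathcal N^i_\ell$;
- the joint law under $\pi$ of those agents' trajectories and the team reward sequence;
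- the tables $L^j_u$ for which both $j$ and the owner of $u$ lie in $\mathcal N^i_\ell$, and the exact team table $\sum_kL^i_{r^k}$.

Algorithm 1 with $\tau=0$ is such a rule. It uses neither the team reward sequence nor the team table. We allow them because the agents in [1] receive the joint reward.

**Definition 4.2.** Fix $\gamma,\beta,\zeta,\kappa,m$. A class of graphs is *locally improvable* if, for all $\mu,g\in(0,1]$, there are $\ell$, $g'>0$ and an $\ell$-local rule with the following property. In every game on a graph of the class that satisfies Assumption 2.1, and from every $\pi$ with margin $\mu$:

- $\bar\pi$ is safe and $J(\bar\pi)\ge J(\pi)$;
- $J(\bar\pi)\ge J(\pi)+g'$ whenever $\chi(\pi)\ge g$.

For a class of graphs, $V(\ell)$ denotes the largest size of a ball of radius $\ell$. We call a class of connected graphs *hereditary* if it is closed under taking connected induced subgraphs.

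### 4.2 Results

**Theorem 4.3.**

*(a) A hereditary class of bounded degree is locally improvable for all parameters if and only if $b=1$. If $b>1$, it fails to be so whenever $\beta<\frac12\log b$, however small $\zeta$ and $\gamma$ are.*

*(b) Let $\Delta\ge3$ and $\gamma\Lambda\le1$. The class of connected graphs of maximum degree at most $\Delta$ is locally improvable if and only if $(\Delta-1)e^{-\beta}<1$.*

Weak coupling alone therefore cannot support local monotonic improvement. In the setting of (b), Assumption 2.2 is exactly the right condition.

**Proposition 4.4.** *Let $\ell\ge\kappa$, $\mu\in[0,1]$ and $c=\min\{1,\zeta/4\}e^{-\beta(\ell+1)}$. Suppose that, on paths, an $\ell$-local rule returns a safe policy from every policy with margin $\mu$ in every game satisfying Assumption 2.1. Then there are such a game and policy with $\chi(\pi)=\frac12$ for which the rule gains at most $\mu/(2\gamma c)$.*

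Thus no progress can be guaranteed at $\mu=0$, and a fixed gain requires $\ell\ge\beta^{-1}\log(1/\mu)-O(1)$. Both proofs are in Appendix D.

## 5 Related work

### 5.1 Safe RL

Surrogate bounds for returns and costs underlie TRPO [7] and CPO [8]. Single-agent policy gradient methods with safe iterates appear in [9, 10]. Two ideas that we use come from constrained optimization: convex inner approximation of the feasible set, as in the moving balls method [15], and gradual release of the initial slack, as in level-constrained methods [16].

### 5.2 Centralized training

The sequential trust region scheme is due to Kuba et al. [6]. Gu et al. [2] extended it to constraints, and [1] builds on that extension. Alatur et al. [11] reach Nash policies in constrained potential games through feasible iterates, with agents taking turns to solve constrained MDPs. Our update is simultaneous and local, and (3) tests joint deviations.

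### 5.3 Decentralized training

Spatial decay entered MARL through Qu et al. [12]. The weighted Dobrushin condition in Assumption 2.1 appears in Alfano and Rebeschini [13]. The primal-dual methods [3, 4, 5] do not guarantee safe, monotonic iterates, and the bounds of [3] retain an error exponential in the truncation radius. Their stationarity measures differ from ours, so the exponents are not directly comparable.

For unconstrained average reward, Chakraborty et al. [17] prove a one-agent improvement bound with an additive loss proportional to $n$ times an exponential in the radius. Wang et al. [18] use sufficient conditions that compare decay with graph growth. Theorem 4.3 shows that a condition of this kind is necessary for monotonic improvement.

Step 2 of Algorithm 1 is a multiplicative weights method in the style of Plotkin, Shmoys and Tardos [19]. Local algorithms are known for positive linear programs [20, 21], and violation-free distributed methods are known for separable convex programs [22, 23]. Proposition 3.4 handles terms of both signs in a number of rounds independent of $n$, and never returns a point worse than the starting point.

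## 6 Conclusion

Exact safety, exact monotonicity and convergence can be obtained together from simultaneous local updates, at a cost in rounds that does not grow with the team. On hereditary classes of bounded degree, this is possible for all model parameters precisely when the growth is subexponential. The optimal number of communication rounds remains open.

## A Preliminary lemmas

Fix a signal $u$ owned by $k$ and a horizon $H\ge0$. A *slot* is a pair $e=(t,i)$ with $0\le t\le H$. We allow a separate, arbitrary $\kappa$-hop policy in each slot and set $F=\mathbb E\,u(z^k_H)$. The probability of a trajectory contains one factor from each slot, so $F$ is multilinear in the policy tables.

The first lemma is a Dobrushin-type estimate; compare [13, 24].

**Lemma A.1.** *Whatever the other slots contain, changing the policy in slot $e=(t,i)$ changes $F$ by at most*

$$\Gamma_e:=\Lambda^{qH}\exp(-q\beta d(k,i)).$$

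*Proof.* For a function $g$ of $\mathbf z$ or of $\mathbf s$, let $\operatorname{osc}_jg$ be its largest change when only agent $j$'s coordinate changes. Put $[g]=\sum_je^{\beta d(k,j)}\operatorname{osc}_jg$. Let

$$g_t(\mathbf z)=\mathbb E[u(z^k_H)\mid\mathbf z_t=\mathbf z],\qquad v_t(\mathbf s)=\mathbb E[u(z^k_H)\mid\mathbf s_t=\mathbf s],$$

defined for all arguments by the kernels and policies. Then $[g_H]\le1$.

Changing $s^l$ leaves the action laws outside $\mathcal N^l_\kappa$ unchanged. Coupling those actions identically gives $\operatorname{osc}_lv_t\le\sum_{j\in\mathcal N^l_\kappa}\operatorname{osc}_jg_t$. Hence $[v_t]\le V(\kappa)e^{\beta\kappa}[g_t]$.

After a change of $z^j$, the next states can be coupled so that coordinate $l$ differs with probability at most $W^{lj}/2$. Thus $\operatorname{osc}_jg_{t-1}\le\frac12\sum_lW^{lj}\operatorname{osc}_lv_t$. The triangle inequality for $d$ and Assumption 2.1 give $[g_{t-1}]\le\frac\zeta2[v_t]$.

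It follows that $[g_t]\le\Lambda^H$. Since $g_t$ takes values in $[0,1]$,

$$\operatorname{osc}_ig_t\le\min\{1,\Lambda^He^{-\beta d(k,i)}\}\le\Gamma_e.$$

Changing slot $(t,i)$ affects neither $g_t$ nor the law of $(\mathbf s_t,\mathbf a^{-i}_t)$. So $F=\mathbb E\,g_t(\mathbf z_t)$ changes by at most $\operatorname{osc}_ig_t$. ∎

**Lemma A.2.** *A table $x^i$ with zero row sums equals $\|x^i\|(\pi^+-\pi^-)$ for two $\kappa$-hop policies $\pi^\pm$.*

*Proof.* Assume $x^i\ne0$. In each row, the positive and negative parts of $x^i/\|x^i\|$ have the same mass, which is at most one. Add the missing mass to both parts on the same action. ∎

## B Supplementary materials for Section 2

### B.1 The stationarity residual

By the minimax theorem, $\chi(\pi)$ is the minimum, over probability vectors $(\lambda_0,(\lambda_u))$, of

$$\max_{x\in X}\Big\{\lambda_0\nabla J[x]-\sum_u\lambda_u\nabla J_u[x]\Big\}+\sum_u\lambda_u\big(c_u-J_u(\pi)\big).$$

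Both terms are nonnegative at a safe policy. Their vanishing is the Fritz John condition.

Suppose that some $x\in X$ satisfies $J_u(\pi)+\nabla J_u[x]\le c_u-\sigma$ for every cost, with $\sigma>0$, and that $\chi(\pi)\le\sigma/2$. By (5), $|\nabla J[x]|\le K$, so the minimizing vector satisfies $\chi(\pi)\ge-\lambda_0K+(1-\lambda_0)\sigma$. Hence $\lambda_0\ge\sigma/(2(K+\sigma))$. Dividing by $\lambda_0$ gives KKT multipliers whose stationarity and complementarity errors sum to at most $2(K+\sigma)\chi(\pi)/\sigma$.

### B.2 Regarding the guarantee of [1]

Corollary 3.6 of [1], following Lemma 4.3 of [2], bounds the effect of other agents on a cost by their KL divergences. That bound is quadratic in the step, while the effect can be linear. The following example shows the consequence. None of our proofs depends on it.

Take two adjacent agents with binary actions and uniform policies. Agent 1 has a single state. Agent 2 has a binary state with $\Pr(s^2_{t+1}=1\mid\mathbf z_t)=c\,a^1_t$, for a small constant $c>0$. The team reward is $(a^1+a^2)/2$. Agent 1 has cost $a^1$ with a fixed positive slack, and agent 2 has cost $(s^2+a^2)/2$ with slack $\mu\to0$. Choose $\kappa$ so large that the truncation terms in [1, Eq. (16)] are at most $\mu$.

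Every advantage in that program is a fixed positive multiple of $a^i-\frac12$. Agent 1 has KL radius $\Theta(\mu)$, so it raises the probability of action 1 by $\Theta(\sqrt\mu)$ in both states. The discounted frequency of $s^2=1$ then rises by $\Theta(\sqrt\mu)$.

For agent 2, the reward and cost surrogates coincide. Lowering its probability of action 1 by a suitable $O(\mu)$ is feasible, so at its optimum the surrogate is at least $-O(\mu)$. Its cost constraint then forces both the surrogate and its maximal KL divergence to be $O(\mu)$. Its action probabilities and the state occupancy each move by $O(\sqrt\mu)$, so the discounted frequency of $a^2=1$ moves by $O(\mu)$.

Agent 2's cost therefore rises by $\Theta(\sqrt\mu)$, which exceeds its slack for small $\mu$.

## C Supplementary materials for Section 3

### C.1 The proof of Proposition 3.2

Fix $H$. For a set $E$ of slots, let $F(E)$ be the value of $F$ when slot $(t,i)$ holds $\pi^i+x^i$ if it lies in $E$, and $\pi^i$ otherwise. For $e=(t,i)\notin E$, write $\xi_e=\|x^i\|$ and $D_e(E)=F(E\cup\{e\})-F(E)$.

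By multilinearity and Lemma A.2, $D_e(E)$ is $\xi_e$ times a difference of two values of $F$ that differ only in slot $e$. Lemma A.1 gives

$$|D_e(E)|\le\Gamma_e\xi_e. \tag{14}$$

For a further slot $e'$, the difference $D_e(E\cup\{e'\})-D_e(E)$ is likewise $\xi_e\xi_{e'}$ times an alternating sum of four values of $F$. Pairing these values along either slot gives

$$|D_e(E\cup\{e'\})-D_e(E)|\le2\min\{\Gamma_e,\Gamma_{e'}\}\,\xi_e\xi_{e'}\le2\Gamma_e^{1-1/p}\Gamma_{e'}^{1/p}\xi_e\xi_{e'}. \tag{15}$$

Let $Y=\sum_e\Gamma_e^{1/p}\xi_e$. Add the slots of $E$ one at a time in (15), and compare with (14). Using $\min\{a,a'\}\le a^{2-p}a'^{\,p-1}$ and $2-p+(p-1)^2/p=1/p$, we get

$$|D_e(E)-D_e(\emptyset)|\le2\xi_e\min\{\Gamma_e,\ \Gamma_e^{1-1/p}Y\}\le2\xi_e\Gamma_e^{1/p}Y^{p-1}.$$

Now telescope over all slots. Since $Y=(H+1)\Lambda^{qH/p}\sum_ie^{-\omega d(k,i)}\|x^i\|$, Hölder's inequality and $Z^{p-1}\le Z$ give

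$$\Big|F(\text{all})-F(\emptyset)-\sum_eD_e(\emptyset)\Big|\le2Y^p\le2(H+1)^2\Lambda^{qH}Z\sum_ie^{-\omega d(k,i)}\|x^i\|^p. \tag{16}$$

Multiply by $(1-\gamma)\gamma^H$ and sum over $H$. The first two terms become $J_u(\pi+x)-J_u(\pi)$. Exchanging the absolutely convergent sums over $t$ and $H$ shows that

$$(1-\gamma)\sum_H\gamma^H\sum_{t\le H}D_{(t,i)}(\emptyset)=L^i_u(x^i).$$

Finally, $\sum_H(H+1)^2(\gamma\Lambda^q)^H\le2(1-\gamma\Lambda^q)^{-3}$. So (16) gives the second bound in (5). The first follows in the same way from (14), because $q\beta\ge\omega$. ∎

### C.2 The proof of Corollary 3.3

By (6), the weights at distance greater than $R$ sum to at most $\delta$ in each row and each column. A ball of radius $R$ has at most $V(R)$ members. Hence

$$\Big|\sum_{j\in\mathcal N^i_R}\hat L^i_{r^j}(x^i)-\sum_jL^i_{r^j}(x^i)\Big|\le(\tau+\delta)\|x^i\|.$$

This gives the second inequality of (8). Summing (5) over the rewards and using $\sum_kw_{ki}\le K$ gives the first.

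For a cost $u$ and $i\in\mathcal N^k_R$,

$$0\le h^i_u(x^i)-L^i_u(x^i)-w_{ki}\|x^i\|^p\le2\tau\|x\|/V(R).$$

Outside this ball, the terms $|L^i_u(x^i)|$ sum to at most $\delta$, and so do the terms $w_{ki}\|x^i\|^p$. Together with (5), this proves (9).

Inequality (10) follows from $J_u(\pi)\le\hat J_u+\tau\le J_u(\pi)+2\tau$ and $c_u-J_u(\pi)-\mu\ge0$. ∎

### C.3 The proof of Proposition 3.4

Each $f_i$ is concave, each $h^i_u$ is convex, and all of them vanish at $0$. Sums over $u$ range over the costs, of which there are at most $mn$. From (5) and (7),

$$|f_i|\le2K+3,\qquad|h^i_u(y^i)|\le2\big(w_{ki}+\tau/V(R)\big)\|y^i\|,\qquad0\le\sigma_u\le2.$$

Since $K\ge4$ and $B=3K$, for all $y\in X$ we have

$$|f_i(y^i)|\le B,\quad\sum_i|h^i_u(y^i)|\le B,\quad|h_u(y)-\sigma_u|\le B,\quad\sum_u|h_u(y)|\le mB\sum_i\|y^i\|. \tag{17}$$

**Step 1: price increments.** Write $v_{u,j}=h_u(y_j)-\sigma_u$ and $I_{u,j}=(\lambda_{u,j+1}-\lambda_{u,j})/\eta$. Note that $\eta|v_{u,j}|\le\frac12$. We claim that

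$$I_{u,j}\le\lambda_{u,j}h_u(y_j)+2\underline\lambda|h_u(y_j)|,\qquad I_{u,j}\le\lambda_{u,j}v_{u,j}+2\underline\lambda B. \tag{18}$$

If the floor is inactive, then $I_{u,j}=\lambda_{u,j}v_{u,j}\le\lambda_{u,j}h_u(y_j)$ and both bounds hold. If it is active, then $I_{u,j}\le0$ and $\lambda_{u,j}\le2\underline\lambda$, so both right-hand sides are nonnegative.

**Step 2: prices certify a surplus.** The proposal $y_j$ maximizes the separable function

$$f(y)-\delta\sum_i\|y^i\|-\sum_u\lambda_{u,j}h_u(y)$$

over $X$. Compare it first with $y=0$. Using $2\underline\lambda mB=\delta$, (17) and the first bound in (18),

$$f(y_j)\ge\delta\sum_i\|y^i_j\|+\sum_u\lambda_{u,j}h_u(y_j)\ge\sum_uI_{u,j}.$$

Compare it next with a maximizer of (11). Using the second bound in (18),

$$f(y_j)\ge f^*-\delta n+\sum_u\lambda_{u,j}v_{u,j}\ge f^*-2\delta n+\sum_uI_{u,j}.$$

Average both inequalities over $j$. By concavity,

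$$f(\bar y)\ge\max\{0,f^*-2\delta n\}+\sum_u\frac{\lambda_{u,S+1}-\underline\lambda}{\eta S}. \tag{19}$$

Every term of the last sum is nonnegative.

**Step 3: a violation gives a large surplus.** Suppose that $h_u(\bar y)>\sigma_u+\delta$. By convexity, $\sum_jv_{u,j}>S\delta$. Since $1+t\ge e^{t-t^2}$ for $|t|\le\frac12$,

$$\lambda_{u,S+1}\ge\underline\lambda\exp(\eta S\delta-\eta^2SB^2)=\underline\lambda e^a,\qquad a=\frac{\eta S\delta}2=\frac{S\delta^2}{4B^2}.$$

We have $(e^a-1)/a\ge e^{a/2}$. By the choice of $S$, the term of $u$ in (19) is therefore at least

$$\frac{\underline\lambda\delta}2e^{a/2}=\frac{\delta^2}{4mB}e^{a/2}\ge BV(R').$$

So the last sum in (19) is at least $BV(R')|\mathcal B|$.

**Step 4: the surplus pays for the repair.** At most $V(R')|\mathcal B|$ agents have $\theta_i<1$. For each of them, concavity gives $f_i(\theta_i\bar y^i)\ge\theta_if_i(\bar y^i)\ge f_i(\bar y^i)-B$. With (19) and Step 3, this yields $f(x)\ge\max\{0,f^*-2\delta n\}$.

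**Step 5: feasibility.** Let $k$ own $u$. For $i\in\mathcal N^k_R$ we have $|\theta_i-\theta_k|\le R/R'\le\delta/B$. Convexity and (17) give

$$h_u(x)\le\sum_{i\in\mathcal N^k_R}\theta_ih^i_u(\bar y^i)\le\theta_kh_u(\bar y)+\delta.$$

If $k\in\mathcal B$, then $\theta_k=0$. Otherwise $h_u(\bar y)\le\sigma_u+\delta$. In both cases $h_u(x)\le\sigma_u+2\delta$. ∎

### C.4 The proof of Theorem 3.5

*Part 1.* By (9), Proposition 3.4 and (10),

$$J_u(\bar\pi)\le J_u(\pi)+\sigma_u+4\delta\le c_u-\mu+5\delta\le c_u-\mu+\varepsilon.$$

*Part 2.* By (8) and Proposition 3.4,

$$J(\bar\pi)-J(\pi)\ge\max\{0,\ f^*/n-2\delta\}. \tag{20}$$

*Part 3.* When $\tau=0$, a maximizer of (12) is feasible in (11), by (9) and (10). Then (8) gives $f^*/n\ge G_\mu(\pi)-2\delta$. Apply (20).

*Part 4.* Let $g=\chi(\pi)-\mu-4\tau$. By Part 2 we may assume $g>0$. Let $y$ attain the maximum in (3), and put $\theta=(g/2K)^{1/(p-1)}$. Since $\chi(\pi)\le K$, we have $\theta\le1$. Also $K\theta^p=\theta g/2$. By (9), (3) and (10),

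$$\begin{aligned}
h_u(\theta y)&\le\theta\big(c_u-J_u(\pi)-\chi(\pi)+g/2+2\tau\big)+\delta\\
&=\theta\big(c_u-J_u(\pi)-\mu-2\tau-g/2\big)+\delta\le\sigma_u.
\end{aligned}$$

So $\theta y$ is feasible in (11). By (8),

$$f^*/n\ge\theta\big(\chi(\pi)-g/2-2\tau\big)-2\delta\ge\theta g/2-2\delta=K(g/2K)^{p'}-2\delta.$$

Apply (20).

*Part 5.* Each iteration of Step 2 takes at most $2R$ rounds. Step 3 takes $R$ rounds and Step 4 takes $R'$. We have $R=O(\log(2/\varepsilon))$ and $R'=\tilde O(1/\varepsilon)$. In general $\log V(R')\le\log Z+\omega R'$, and for polynomial $V$ we have $\log V(R')=O(\log(2/\varepsilon))$. The bounds follow from (13). ∎

*Remark C.1.* The factorized dynamics and the locality of signals enter only through Lemma A.1, which is trivial for $q=0$. Parts 1–4 therefore hold in every finite constrained Markov game, including one with an unstructured joint reward as in [1]. Let every $r^k$ be the joint reward, and take $q=\omega=0$, $p=2$, $V\equiv n$ and $Z=R=n$, so that nothing is truncated. The constants then depend on $n$.

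### C.5 The proof of Corollary 3.6

By induction, $\pi_t$ has margin $\mu_t$ and $J(\pi_t)$ is nondecreasing. Since $J\in[0,1]$ and $\sum_t\varepsilon_t=\mu_0\le1$, Part 4 gives

$$\sum_{t\ge0}K\Big(\frac{(\chi(\pi_t)-\mu_t)_+}{2K}\Big)^{p'}\le2.$$

Hence $\chi(\pi_t)\to0$. There are at least $T/2$ indices with $\lfloor T/2\rfloor\le t<T$, and each has $\mu_t\le2/T$. Therefore

$$\min_{t<T}\chi(\pi_t)\le\frac2T+2K\Big(\frac4{KT}\Big)^{1/p'}.$$

In a finite discounted game, the returns are continuously differentiable in the policy. So $\chi$ is continuous and vanishes at every limit point. ∎

### C.6 The proof of Corollary 3.7

For each episode, draw independent times $t_1,t_2$ with $\Pr(t_1=t)=\Pr(t_2=t)=(1-\gamma)\gamma^t$. These times can be drawn in advance and stored by all agents. Run the current policy until time $t_1+t_2$. With $o^i_t$ denoting agent $i$'s observation, the quantities

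$$u(z^k_{t_1})\qquad\text{and}\qquad\frac{u(z^k_{t_1+t_2})}{1-\gamma}\cdot\frac{x^i(a^i_{t_1}\mid o^i_{t_1})}{\pi^i(a^i_{t_1}\mid o^i_{t_1})}$$

have means $J_u(\pi)$ and $L^i_u(x^i)$. Let $\hat J_u$ and $\hat L^i_u$ be their averages over $N$ independent episodes. Apart from its own observation and action, agent $i$ needs one scalar per nearby signal and episode.

Every policy is a mixture of deterministic policies. By Lemma A.2, it therefore suffices to bound the error by $\tau/V(R)$ on differences of two deterministic policies. There are at most $M^{2M^{V(\kappa)}}$ such differences, and on each the sample is bounded by $1/(\alpha(1-\gamma))$ in absolute value. There are at most $(m+1)n^2$ pairs $(u,i)$. By Hoeffding's inequality and a union bound,

$$N=O\Big(\frac{V(R)^2}{\alpha^2(1-\gamma)^2\tau^2}\Big(M^{V(\kappa)}\log M+\log\frac{2mnT}\vartheta\Big)\Big)$$

episodes give $\tau$-accurate estimates with probability at least $1-\vartheta/T$, conditionally on the past.

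Now take

$$\tau=\frac g{16},\quad T=\Big\lceil\frac2K\Big(\frac{4K}g\Big)^{p'}\Big\rceil,\quad\mu=\min\{\mu_0,g/4\},\quad\varepsilon=\frac\mu T,$$

and use the margin $\mu(1-t/T)$ in update $t$. With probability at least $1-\vartheta$, all estimates are accurate. On that event, Theorem 3.5 gives safety, monotonicity and

$$\sum_{t<T}K\Big(\frac{(\chi(\pi_t)-g/2)_+}{2K}\Big)^{p'}\le2.$$

By Jensen's inequality, the average of $\chi(\pi_t)$ is at most $g/2+2K(2/(KT))^{1/p'}\le g$. For polynomial $V$, we have $p'=2$, and $V(R)$ is polylogarithmic in $1/(g\mu_0)$. ∎

## D Supplementary materials for Section 4

We use one *base game* on every graph. States and actions are binary, and all states start at $0$ and remain there. The rewards are $r^k=(1+a^k)/2$, there are no costs, and all $\kappa$-hop policies are allowed. The current policy $\pi$ always plays $0$. It has every margin, and $\chi(\pi)=\frac12$.

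Fix an $\ell$-local rule, where we may assume $\ell\ge\kappa$. Let $y_i$ be the probability that the new policy of agent $i$ plays $1$ on the all-zero observation. The gain in the base game is

$$J(\bar\pi)-J(\pi)=\frac1{2n}\sum_iy_i. \tag{21}$$

Throughout, $c=\min\{1,\zeta/4\}e^{-\beta(\ell+1)}$.

### D.1 The proof of Theorem 4.3

**Lemma D.1.** *Let $M_i=\sum_ke^{-\beta d(i,k)}$. A class of bounded degree on which $\min_iM_i$ is unbounded is not locally improvable.*

*Proof.* Suppose that the rule is monotonic. Take a graph with $\min_iM_i>V(\ell)+1$, and fix $i$. By connectedness there is an agent $j$ with $d(i,j)=\ell+1$. Modify the base game outside $\mathcal N^i_\ell$ as follows.

- Agent $j$ has reward $\frac12$. Its next state is $1$ with probability $c\,a^i$.
- Every other agent $k\notin\mathcal N^i_\ell$ has reward $(1-s^k)/2$. Its next state is $1$ with probability $c\,e^{-\beta d(i,k)}a^is^j$.

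For such $k$, the only nonzero coefficients are $W^{ki}=W^{kj}=2ce^{-\beta d(i,k)}$, and $d(k,j)\le d(k,i)+\ell+1$. For $j$, the only nonzero coefficient is $W^{ji}=2c$. Every weighted row sum is thus at most $4ce^{\beta(\ell+1)}\le\zeta$, so Assumption 2.1 holds.

Under $\pi$, all states and actions are $0$ and the team reward is $\frac12$ in both games. An outside reward can change only if agent $i$ plays $1$ twice in succession. A deviation at a single time therefore has the same effect on all rewards in the two games when made by an agent in $\mathcal N^i_\ell$. Hence all the information in Definition 4.1 agrees, and agent $i$ chooses the same $y_i$.

After the update in the modified game, agent $i$ always observes zeros. Its actions are independent Bernoulli variables with mean $y_i$. Each outside agent $k\ne j$ then has $\Pr(s^k_t=1)=c^2y_i^2e^{-\beta d(i,k)}$ for $t\ge2$. Each agent inside the ball gains at most $\frac12$. Monotonicity gives

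$$0\le2n\big(J(\bar\pi)-J(\pi)\big)\le V(\ell)-\gamma^2c^2y_i^2\big(M_i-V(\ell)-1\big).$$

This holds for every $i$. Along graphs with $\min_iM_i\to\infty$, we get $\max_iy_i\to0$. The gain (21) tends to zero although $\chi(\pi)=\frac12$. ∎

*Sufficiency in (a) and (b).* In (a), $b=1$ implies Assumption 2.2. In (b), we have $b=\Delta-1$ and $\beta_*=\beta$, so the stated inequality is Assumption 2.2. Given $\mu$ and $g$, put

$$\mu'=\min\{\mu,g/2\},\qquad g'=\frac K2\Big(\frac g{4K}\Big)^{p'}.$$

Theorem 3.5 with $\tau=0$, margin $\mu'$ and $\varepsilon=\min\{\mu',g'\}$ supplies the required rule.

*Necessity in (a).* The function $V$ is submultiplicative, so Fekete's lemma gives $V(r)\ge b^r$ for all $r$. A largest ball of radius $r$ induces a graph in the class with at least $b^r$ vertices and diameter at most $2r$. In this graph $\min_iM_i\ge b^re^{-2\beta r}$, which is unbounded when $\beta<\frac12\log b$. Apply Lemma D.1.

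*Necessity in (b).* Finite connected $\Delta$-regular graphs of arbitrarily large girth exist [25]. If the girth exceeds $2r$ and $(\Delta-1)e^{-\beta}\ge1$, then every agent has

$$M_i\ge\sum_{t=1}^r\Delta(\Delta-1)^{t-1}e^{-\beta t}\ge r.$$

Apply Lemma D.1. ∎

### D.2 The proof of Proposition 4.4

Take the base game on a path with at least $2\ell+3$ vertices. For each $i$, choose $j$ with $d(i,j)=\ell+1$. Modify only agent $j$: its next state is $1$ with probability $c\,a^i$, and it has cost $s^j$ with threshold $\mu$.

Assumption 2.1 holds, $\pi$ has margin $\mu$, and agent $i$'s information is unchanged. After the update, the cost equals $\gamma cy_i$. Safety forces $y_i\le\mu/(\gamma c)$. Substituting into (21) proves the claim. ∎

## E The discussion of limitations

1. The convergence statements concern first-order stationarity within the $\kappa$-hop class. We do not claim global optimality.
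2. The policy sets are convex, so the proofs do not cover neural parameterizations.
3. The constants are conservative, the number of communication rounds is not shown to be optimal, and we report no experiments.
4. For strong coupling ($\gamma\Lambda>1$) on graphs of exponential growth, we do not determine the exact threshold.
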